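# EXACT RISK AND LEAST FAVORABLE SPECTRA FOR EIGENVALUE-REGULARIZED ESTIMATORS OF A GAUSSIAN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** NERCOME takes its eigenvectors from $m$ observations and its eigenvalues from the other $n-m$. Its benchmark is an ideal estimator, which pairs sample eigenvectors with their true variances. We ask which covariance matrices are hardest for these estimators. For Gaussian data of dimension $p\le m+1$, we show that the inverse Stein's risk of the ideal estimator based on $m$ observations equals an explicit digamma sum minus a positive term. The sum is free of the covariance matrix. The positive term arises only when two extra observations carry a sample eigenvalue past the former position of its neighbor. Infinitely separated population eigenvalues are therefore least favorable, and we obtain the exact maximum risk and the minimax split of single-split NERCOME. The proof rests on a finite-sample form of the Ledoit–Péché formula. Under the Frobenius loss we prove a sharp risk bound for Gaussian data of any dimension when $m\ge4$. For data with independent components or a factor structure, with four moments and $p/n\to c\in(0,1)$, the worst inverse Stein's loss agrees with the Gaussian one to first order.

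*Key words and phrases.* Covariance matrix, data splitting, least favorable spectrum, nonlinear shrinkage, Wishart distribution.

## 1. Introduction.

When the dimension $p$ is comparable to the sample size $n$, a sample eigenvalue is a poor guide to the variance that its principal component has on new data. Following Stein (1986), many estimators keep the sample eigenvectors $\mathbf u_i$ and replace the eigenvalues. Under the Frobenius loss and the inverse Stein's loss, the best replacement is $\mathbf u_i^{\rm T}\boldsymbol\Sigma\mathbf u_i$, where $\boldsymbol\Sigma$ is the true covariance matrix. This defines the ideal estimator. Ledoit and Péché (2011) found the limiting behavior of its eigenvalues, and Ledoit and Wolf (2012) estimated that limit.

Abadir, Distaso and Žikeš (2014) regularized the eigenvalues by splitting the data. Lam (2016) developed this idea into NERCOME, and showed that it is asymptotically as efficient as the ideal estimator when the population spectrum is bounded and convergent. He suggested splitting at $m=n-an^{1/2}$, with $a$ left unspecified. He also stressed that the method tolerates very large eigenvalues, such as those of a factor model.

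The inverse Stein's loss is affine invariant, so it remains meaningful however widely the eigenvalues are spread. We can therefore ask how large the risks of NERCOME and its benchmark can be over *all* covariance matrices, and which matrices are the worst. The answer is not obvious. Close eigenvalues make the eigenvectors inaccurate, while distant eigenvalues make each inaccuracy expensive.

The recent theory is asymptotic. Ding, Li and Yang (2024) and Lin and Pan (2024) obtain limits for individual ideal eigenvalues under regularity conditions on the spectrum. Li, Li and Wang (2026) study fluctuations of the loss of analytic shrinkage rules. Lamrani, Bongiorno and Potters (2025) and Lamrani, Collins and Bouchaud (2025) study the Frobenius error and the best split of the holdout estimator in large dimensions, in particular for inverse Wishart populations. Closest to our question are the minimax theory of Krishnamoorthy and Gupta (1989), which implies a bound that is not sharp, and the Wishart limit at infinitely dispersed eigenvalues of Takemura and Sheena (2005).

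Our first contribution is an identity for Gaussian data that links the ideal eigenvalues to a ratio of two characteristic polynomials. It is a Ledoit–Péché formula with no error term, valid for every covariance matrix and dimension.

Our second contribution is an exact formula for the inverse Stein's risk of the ideal estimator when $p\le m+1$. It shows that infinitely separated eigenvalues are least favorable. For fixed $p$ and distinct eigenvalues, it also shows that the risk is within an exponentially small amount of its worst value. The maximum risk of NERCOME and the minimax constant $a$ follow.

Our third contribution is a pair of complements: a sharp Frobenius bound for Gaussian data that allows $p>n$, and a first-order version of the worst case for non-Gaussian data.

Section 2 sets out the notation and the known bounds. Section 3 gives the exact results, and Section 4 applies them to NERCOME. Section 5 treats non-Gaussian data, and Section 6 concludes. The longer proofs are in the supplementary material at the end.

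## 2. The framework and the known bounds.

Let $\mathbf y_1,\mathbf y_2,\ldots$ be independent and identically distributed in $\mathbb R^p$, with mean zero and positive definite covariance matrix $\boldsymbol\Sigma$. The eigenvalues of $\boldsymbol\Sigma$ are $\tau_1\ge\cdots\ge\tau_p$. We observe $n$ of the vectors, split them at $m$, and put $k=n-m$. Throughout, $p,m\ge2$. Except in Section 5 we assume:

(G) The $\mathbf y_l$ are Gaussian.

Write
$$\mathbf W_m=\sum_{l\le m}\mathbf y_l\mathbf y_l^{\rm T},\qquad \mathbf G_m=\boldsymbol\Sigma^{-1/2}\mathbf W_m\boldsymbol\Sigma^{-1/2},\qquad q=\min(p,m).$$
The eigenvalues of $\mathbf W_m$ are $\lambda_{m,1}\ge\cdots\ge\lambda_{m,p}$, abbreviated to $\lambda_i$, with orthonormal eigenvectors $\mathbf u_i$. When the eigenvectors are not unique, any measurable rule based on $\mathbf y_1,\ldots,\mathbf y_m$ may select them. Under (G), the positive eigenvalues are almost surely (a.s.) simple.

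### 2.1. *The two estimators.*

Put $d_i=\mathbf u_i^{\rm T}\boldsymbol\Sigma\mathbf u_i$ and $\widehat d_i=k^{-1}\sum_{m<l\le n}(\mathbf u_i^{\rm T}\mathbf y_l)^2$. The ideal estimator based on $m$ observations and the NERCOME estimator are
$$\boldsymbol\Sigma_m^*=\sum_i d_i\mathbf u_i\mathbf u_i^{\rm T},\qquad \widehat{\boldsymbol\Sigma}_m=\sum_i\widehat d_i\mathbf u_i\mathbf u_i^{\rm T}.$$
The benchmark of Lam (2016) is $\boldsymbol\Sigma_n^*$. The inverse Stein's loss is
$$L(\widehat{\boldsymbol\Sigma})=\operatorname{tr}(\boldsymbol\Sigma\widehat{\boldsymbol\Sigma}^{-1})-\log\det(\boldsymbol\Sigma\widehat{\boldsymbol\Sigma}^{-1})-p,$$
taken to be infinite for singular estimators. Direct substitution gives
$$L(\boldsymbol\Sigma_m^*)=\sum_i\log d_i-\log\det\boldsymbol\Sigma,\tag{2.1}$$
$$L(\widehat{\boldsymbol\Sigma}_m)=L(\boldsymbol\Sigma_m^*)+\sum_i\Big(\frac{d_i}{\widehat d_i}-1+\log\frac{\widehat d_i}{d_i}\Big).\tag{2.2}$$
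Under (G), (2.1) is twice the total correlation of the principal component scores of a new observation. We study the risks
$$R_m(\boldsymbol\Sigma)=EL(\boldsymbol\Sigma_m^*),\qquad F_m(\boldsymbol\Sigma)=E\|\boldsymbol\Sigma_m^*-\boldsymbol\Sigma\|_F^2=\operatorname{tr}\boldsymbol\Sigma^2-E\sum_id_i^2.$$

### 2.2. *Bounds from feasible estimators.*

For $m\ge p+2$, Krishnamoorthy and Gupta (1989) showed that the minimax risk under $L$, based on $m$ Gaussian observations, is
$$M_m=\sum_{i=1}^p\Big\{E\log\chi^2_{m-i+1}-\log\frac{(m-i)(m-i-1)}{m-1}\Big\}.\tag{2.3}$$
Averaging their triangular precision estimator over rotations, as in Takemura (1984), gives a minimax estimator with the sample eigenvectors. Hence $R_m\le M_m$. Likewise, comparison with $\mathbf W_m/m$ gives
$$F_m\le\{(\operatorname{tr}\boldsymbol\Sigma)^2+\operatorname{tr}\boldsymbol\Sigma^2\}/m.\tag{2.4}$$
These are the best general finite-sample bounds we know of.

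## 3. Exact results for the ideal estimator.

### 3.1. *A finite-sample Ledoit–Péché formula.*

Our main tool compares the samples of sizes $m-1$ and $m+1$. Define the rational function
$$r(z)=\frac{\det(z\mathbf I-\mathbf W_{m-1})}{\det(z\mathbf I-\mathbf W_{m+1})}.$$
For $-1/2<s<3/2$, let $B\sim{\rm Beta}(\frac12,\frac{m-1}2)$ and $Z\sim N(0,1)$, and put
$$\gamma(s)=E(B^{1-s})\,E|Z|^{2s}=\frac{2^s\,\Gamma(\frac32-s)\,\Gamma(\frac12+s)\,\Gamma(\frac m2)}{\pi\,\Gamma(\frac m2+1-s)}.$$

**THEOREM 1.** *Let* (G) *hold. For every Borel function $f\ge0$ and every $-1/2<s<3/2$,*
$$E\sum_{i=1}^q f(\lambda_i)\Big(\frac{d_i}{\lambda_i}\Big)^s=\frac1{\pi\gamma(s)}\,E\int_{\{x>0:\,r(x)<0\}}f(x)\,|r(x)|^{1/2-s}\,\frac{dx}x.$$

We have $\gamma(0)=1/m$ and $\gamma(1)=1$. So the mean ideal eigenvalue attached to an eigenvalue of $\mathbf W_m$ at $x$ is
$$\frac xm\cdot\frac{E\big[|r(x)|^{-1/2}\mathbf 1_{\{r(x)<0\}}\big]}{E\big[|r(x)|^{1/2}\mathbf 1_{\{r(x)<0\}}\big]}.$$
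The Ledoit–Péché limit is $\lambda/|1-c-c\lambda\breve m_F(\lambda)|^2$, where $\lambda=x/m$, $c=\lim p/m$, and $\breve m_F$ is the boundary value of the limiting Stieltjes transform. The random quantity $|r|$ thus plays the part of its denominator.

The proof rotates $\mathbf y_m$ into $\mathbf y_{m+1}$, a form of spectral averaging in the spirit of Simon and Wolff (1986). Half-integer powers of characteristic polynomials also appear in other exact calculations for real random matrices; see Recher, Kieburg and Guhr (2010) and Fyodorov and Nock (2015).

### 3.2. *The inverse Stein's risk.*

Let $\psi$ be the digamma function, and define
$$\bar R_m=\sum_{i=1}^p\Big\{\psi\Big(\frac{m+1}2\Big)-\psi\Big(\frac{m-i+2}2\Big)\Big\},$$
$$D_m(\boldsymbol\Sigma)=2m\sum_{i=1}^{p-1}E\int_{\{\lambda_{m-1,i}<x<\lambda_{m+1,i+1}\}}\sqrt{r(x)}\,\frac{dx}x.$$
The function $r$ is positive on these intervals. The $i$th interval is empty unless the two added observations lift eigenvalue $i+1$ above the former position of eigenvalue $i$.

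**THEOREM 2.** *Let* (G) *hold.*

(i) *If $p\le m+1$, then for every $\boldsymbol\Sigma$,*
$$R_m(\boldsymbol\Sigma)=\bar R_m-D_m(\boldsymbol\Sigma)<\bar R_m.$$

(ii) *If $p\le m+1$, then $R_m(\boldsymbol\Sigma)\to\bar R_m$ as $\max_i\tau_{i+1}/\tau_i\to0$. Hence $\sup_{\boldsymbol\Sigma}R_m(\boldsymbol\Sigma)=\bar R_m$.*

(iii) *If $p\ge m+2$, then $\sup_{\boldsymbol\Sigma}R_m(\boldsymbol\Sigma)=\infty$, whichever rule selects the basis of the null space of $\mathbf W_m$.*

The bound $M_m$ is unavailable for $p-1\le m\le p+1$, where $\bar R_m$ is still finite. For fixed $p$, $M_m/\bar R_m\to(p+1)/(p-1)$. If $p\le m+1$ and $p/m\to c\in(0,1]$, then
$$\frac{\bar R_m}p\to\ell(c)=1+\frac{1-c}c\log(1-c),\qquad \ell(1)=1.$$

**REMARK 1.** Regress each coordinate on its predecessors in the training sample, and apply the fitted regressions to a new observation. The expected total correlation of the residuals is $\bar R_m/2$ for every $\boldsymbol\Sigma$; see the calculation after Lemma 3. So sample principal components always decorrelate new Gaussian data better, on average, than the Cholesky transform does. Mary and Slock (2006) compared these two transforms by perturbation expansions.

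Quite moderate separation already makes $D_m$ negligible.

**THEOREM 3.** *Let* (G) *hold. Suppose that $0<t<\sqrt{m-1}-\sqrt p$ and*
$$\min_i\frac{\tau_i}{\tau_{i+1}}\ge\Big(\frac{\sqrt{m+1}+\sqrt p+t}{\sqrt{m-1}-\sqrt p-t}\Big)^2.$$
*Then $D_m(\boldsymbol\Sigma)\le Cm^{3/2}e^{-t^2/16}$, where $C$ is an absolute constant.*

For a fixed $\boldsymbol\Sigma$ with distinct eigenvalues, we can take $t$ proportional to $\sqrt m$. The *entire* expansion of the risk in powers of $1/m$ is then free of $\boldsymbol\Sigma$, although the errors of the eigenvectors involve the gaps $\tau_i-\tau_j$ at every order. At the other extreme, $D_m(\mathbf I)=\bar R_m$.

### 3.3. *The Frobenius risk.*

The Frobenius risk has a sharp bound with no restriction on the dimension.

**THEOREM 4.** *Let* (G) *hold and $m\ge4$. For every $p$ and $\boldsymbol\Sigma$,*
$$F_m(\boldsymbol\Sigma)\le\frac{(\operatorname{tr}\boldsymbol\Sigma)^2-\operatorname{tr}\boldsymbol\Sigma^2}{m-2}.$$
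*For every such $p$ and $m$, the ratio of the two sides tends to $1$ along $\boldsymbol\Sigma=\operatorname{diag}(1,\varepsilon,\ldots,\varepsilon)$ as $\varepsilon\to0$.*

This improves on (2.4) whenever (2.4) is below the trivial bound $\operatorname{tr}\boldsymbol\Sigma^2$. The improvement is by an arbitrarily large factor when one eigenvalue dominates.

## 4. Maximum risk of NERCOME and the minimax split.

For $k\ge3$ put
$$v_k=\frac2{k-2}+\psi\Big(\frac k2\Big)-\log\frac k2.$$
Then $v_k>0$ and $kv_k\to1$.

**COROLLARY 5.** *Let* (G) *hold. The inverse Stein's risk of NERCOME is bounded over $\boldsymbol\Sigma$ if and only if $p-1\le m\le n-3$. In that case*
$$EL(\widehat{\boldsymbol\Sigma}_m)=\bar R_m+pv_k-D_m(\boldsymbol\Sigma),\qquad \sup_{\boldsymbol\Sigma}EL(\widehat{\boldsymbol\Sigma}_m)=\bar R_m+pv_k.$$
*For any $p$, if $m\ge4$ and $k\ge2$, then*
$$E\|\widehat{\boldsymbol\Sigma}_m-\boldsymbol\Sigma\|_F^2\le\Big(1-\frac2k\Big)\frac{(\operatorname{tr}\boldsymbol\Sigma)^2-\operatorname{tr}\boldsymbol\Sigma^2}{m-2}+\frac2k\operatorname{tr}\boldsymbol\Sigma^2.$$

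PROOF. Given $\mathbf y_1,\ldots,\mathbf y_m$, each $\widehat d_i/d_i$ is distributed as $\chi_k^2/k$. The sum in (2.2) therefore has mean $pv_k$ for $k\ge3$, and infinite mean for $k\le2$. The Frobenius risk is $F_m+(2/k)E\sum_id_i^2$. Now apply Theorems 2 and 4. □

Call a split *minimax* if it minimizes $\bar R_m+pv_{n-m}$. It depends only on $n$ and $p$, and a search over $m$ finds it exactly.

**COROLLARY 6.** (i) *Let $p/n\to c\in(0,1)$, and put $b(c)=-\log(1-c)-c$. A minimax split satisfies*
$$n-m\sim a(c)\,n^{1/2},\qquad a(c)=\{c/b(c)\}^{1/2},$$
*and its maximum risk is $M_n+\{2+o(1)\}\{p\,b(c)\}^{1/2}$.*

(ii) *If $p$ is fixed and $n\to\infty$, a minimax split satisfies $(n-m)/m\to\{2/(p-1)\}^{1/2}$.*

PROOF. (i) Since $\psi''$ is increasing, $\bar R_m$ is convex in real $m$. Its derivative tends to $-b(c)$ when $m/n\to1$. Thus $\bar R_{n-k}-\bar R_n\ge kb(c)\{1+o(1)\}$ uniformly in $k$, with equality when $k=o(n)$. Minimizing $kb(c)+pv_k$ gives $k\sim\{p/b(c)\}^{1/2}$ and the stated excess over $\bar R_n$. Finally, $\psi(x)=\log x+O(1/x)$ shows that corresponding terms of $M_n$ and $\bar R_n$ differ by $O(1/n)$. So $M_n-\bar R_n=O(1)$.

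(ii) If $m/n\to\eta\in[0,1]$, then $n$ times the maximum risk tends to $p(p-1)/(2\eta)+p/(1-\eta)$. Minimize over $\eta$. □

The table evaluates the constants in part (i).

| $c$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Worst risk per dimension, $\ell(c)$ | 0.052 | 0.137 | 0.307 | 0.538 | 0.744 |
| Minimax constant, $a(c)$ | 4.32 | 2.58 | 1.61 | 1.09 | 0.80 |

The values $a=2.5$ and $a=1.5$ in the search grid of Lam (2016) are close to minimax at $c=1/4$ and $c=1/2$. For fixed $p$, the same criterion holds out a fixed proportion of the data, which is the regime recommended by Abadir, Distaso and Žikeš (2014).

**REMARK 2.** The leading terms in part (i) could also be obtained by combining (2.3) with the limit at infinite separation. That route gives neither the exact maximum nor part (ii).

## 5. Extension to non-Gaussian data and factor models.

The exact identities use the rotational symmetry of a Gaussian sample. The first-order worst case holds under the following weaker assumption.

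(N) We have $\mathbf y_l=\boldsymbol\Gamma\mathbf z_l$, where $\boldsymbol\Gamma$ is a nonrandom $p\times(r_0+p)$ matrix of rank $p$, and $r_0\ge0$ is fixed. The entries of $\mathbf z_l$ are independent. The first $r_0$ share one fixed law and the others share another. Both laws have mean $0$, variance $1$ and finite fourth moment.

This covers the independent component model and the factor model of Lam (2016), with fixed entry laws. It puts no condition on the spectrum or on the strength of the factors.

**THEOREM 7.** *Let* (N) *hold, with $p/n\to c\in(0,1)$, $k/n\to0$ and $k/\log n\to\infty$. For every sequence of matrices $\boldsymbol\Gamma$, both $L(\widehat{\boldsymbol\Sigma}_m)/p$ and $L(\boldsymbol\Sigma_n^*)/p$ are at most $\ell(c)+o_P(1)$. For any pair of entry laws, there is a sequence along which both converge in probability to $\ell(c)$.*

Since $M_n/p\to\ell(c)$, the loss of NERCOME stays asymptotically within the Gaussian minimax value throughout this class.

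## 6. Conclusion.

For Gaussian data with $p\le m+1$, the inverse Stein's risk of the ideal estimator depends on the covariance matrix only through the overtaking of neighboring sample eigenvalues, and overtaking always lowers the risk. This identifies the least favorable spectra, the maximum risk of NERCOME, and its minimax split.

Our results concern a single split. By convexity, the upper bounds in Corollary 5 persist when the precision estimates (under $L$) or the covariance estimates (under the Frobenius loss) are averaged over permutations of the data. We do not know whether $D_m(\boldsymbol\Sigma)$ decreases in $m$. If it does, infinitely separated eigenvalues also maximize the excess risk of NERCOME over $\boldsymbol\Sigma_n^*$.

## SUPPLEMENTARY MATERIAL

### S.1. *Proof of Theorem 1.*

Put
$$\mathbf y_\varphi=\mathbf y_m\cos\varphi+\mathbf y_{m+1}\sin\varphi,\qquad \mathbf y'_\varphi=-\mathbf y_m\sin\varphi+\mathbf y_{m+1}\cos\varphi.$$
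Let $\Omega$ be the set of $x>0$ that are eigenvalues of neither $\mathbf W_{m-1}$ nor $\mathbf W_{m+1}$. For an eigenvalue $x\in\Omega$ of $\mathbf W_{m-1}+\mathbf y_\varphi\mathbf y_\varphi^{\rm T}$ with unit eigenvector $\mathbf u$, write $a=\mathbf u^{\rm T}\mathbf y_\varphi$ and $b=\mathbf u^{\rm T}\mathbf y'_\varphi$.

**LEMMA 1.** *At each such eigenvalue, $ab\ne0$ and $r(x)=-a^2/b^2$. For every Borel $g\ge0$,*
$$\int_0^\pi\sum_x|ab|\,g(x)\,d\varphi=\int_{\{x>0:\,r(x)<0\}}g(x)\,dx,$$
*where the sum runs over these eigenvalues.*

PROOF. For $x\in\Omega$, put $\mathbf C=(x\mathbf I-\mathbf W_{m-1})^{-1}$ and
$$\mathbf M=\mathbf I_2-(\mathbf y_m,\mathbf y_{m+1})^{\rm T}\mathbf C\,(\mathbf y_m,\mathbf y_{m+1}).$$
Then $\det\mathbf M=1/r(x)$. The value of the quadratic form $\mathbf M$ at $(\cos\varphi,\sin\varphi)$ is $h(x,\varphi)=1-\mathbf y_\varphi^{\rm T}\mathbf C\mathbf y_\varphi$.

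The number $x$ is an eigenvalue of $\mathbf W_{m-1}+\mathbf y_\varphi\mathbf y_\varphi^{\rm T}$ exactly when $h=0$. It is then simple, and $\mathbf u=a\mathbf C\mathbf y_\varphi$, so $a\ne0$. In the basis rotated by $\varphi$, the first row of $\mathbf M$ is $(0,-b/a)$. Hence $1/r(x)=-b^2/a^2$, and $b\neq0$.

Moreover, $\partial_xh=1/a^2$ and $\partial_\varphi h=-2b/a$. So $\{h=0\}$ is a smooth curve on which $|dx/d\varphi|=2|ab|$. For given $x$, the function $h$ has two zeros in $[0,\pi)$ if $\det\mathbf M<0$, and none otherwise. A change of variables along the curve proves the formula. □

Take $g(x)=f(x)|r(x)|^{1/2-s}/x$. The summand becomes $f(x)|a|^{2-2s}|b|^{2s}/x$. Under (G), the law of $(\mathbf W_{m-1},\mathbf y_\varphi,\mathbf y'_\varphi)$ does not depend on $\varphi$, so we can compute expectations at $\varphi=0$.

Put $a_i=\mathbf u_i^{\rm T}\mathbf y_m$ and $b_i=\mathbf u_i^{\rm T}\mathbf y_{m+1}$. Given $\mathbf W_m$, the right singular vectors of $(\mathbf y_1,\ldots,\mathbf y_m)$ are uniformly distributed. So for $i\le q$, $a_i^2/\lambda_i$ is distributed as $B$, and independently $b_i^2/d_i$ is distributed as $Z^2$. In particular $a_ib_i\neq0$ a.s. As $\lambda_i$ is simple, this implies $\lambda_i\in\Omega$.

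By Tonelli's theorem, the left side in Lemma 1 has mean $\pi\gamma(s)E\sum_{i\le q}f(\lambda_i)(d_i/\lambda_i)^s$. This proves the theorem. □

### S.2. *Proof of Theorem 2.*

For $x>0$, define Krein's spectral shift function
$$\xi(x)=\#\{i:\lambda_{m+1,i}>x\}-\#\{i:\lambda_{m-1,i}>x\}.$$
By interlacing it takes the values $0,1,2$. Apart from finitely many points, $\{\xi=1\}=\{r<0\}$, and $\{\xi=2\}$ is the disjoint union of the intervals in the definition of $D_m$. Put
$$I_j(\alpha)=\int_{\{\xi=j\}}|r(x)|^\alpha\frac{dx}x,\qquad T=r(0)^{1/2},$$
so that $D_m=2mEI_2(1/2)$. If $p\ge m$, then $T=0$. If $p<m$, then $T^2$ is a Wilks statistic with two hypothesis degrees of freedom, so $T\sim{\rm Beta}(m-p,p)$ [Anderson (2003), Section 8.4].

**LEMMA 2.** *Almost surely, for $0<\alpha<1$,*
$$\sin(\pi\alpha)I_1(\alpha)+\sin(2\pi\alpha)I_2(\alpha)=\pi(1-T^{2\alpha}).$$

PROOF. Off $[0,\lambda_{m+1,1}]$, the function $r$ has the analytic logarithm
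$$\log r(z)=\int_0^\infty\frac{\xi(x)}{z-x}\,dx.\tag{S.1}$$
The boundary values of $r^\alpha$ from above and below are $|r|^\alpha e^{\mp i\pi\alpha\xi}$. The poles of $r$ are simple, so the singularities of $r^\alpha$ are integrable. Also $r^\alpha-1=O(1/z)$ at infinity. Cauchy's formula gives, for $\varepsilon>0$,
$$1-r(-\varepsilon)^\alpha=\frac1\pi\int_0^\infty\frac{|r(x)|^\alpha\sin\{\pi\alpha\xi(x)\}}{x+\varepsilon}\,dx.$$
Near $0$, either $\xi=0$ (if $p<m$) or $r(x)=O(x)$ (if $p\ge m$). So we may let $\varepsilon\to0$. □

*Part* (i). Take $\alpha=1/2-s$ with $|s|<1/2$. Lemma 2 becomes
$$I_1(\tfrac12-s)+2\sin(\pi s)I_2(\tfrac12-s)=\frac{\pi(1-T^{1-2s})}{\cos\pi s}.\tag{S.2}$$
For $s>0$, this shows that $I_1$ and $I_2$ are bounded. For $s<0$, Theorem 1 and the inequality $\lambda_i/d_i\le\operatorname{tr}\mathbf G_m$ show that $EI_1<\infty$, and then (S.2) gives $EI_2<\infty$. By dominated convergence, $EI_2(\alpha)$ is finite and continuous at $\alpha=1/2$. Taking expectations in (S.2) and using Theorem 1,
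$$\gamma(s)\,E\sum_{i\le q}\Big(\frac{d_i}{\lambda_i}\Big)^s=\frac{1-ET^{1-2s}}{\cos\pi s}-\frac{2\sin\pi s}\pi\,EI_2(\tfrac12-s).$$

The left side is finite near $s=0$, so we can differentiate there under the expectation. We have $\gamma(0)=1/m$ and $\gamma'(0)/\gamma(0)=\psi(m/2+1)+\log2-2$. The law of $T$ gives
$$mE(T\log T)=-(m-q)\sum_{j=m-q+1}^m\frac1j.$$
Therefore
$$E\sum_{i\le q}\log\frac{d_i}{\lambda_i}=A_q-D_m,\tag{S.3}$$
where, for $0\le i\le m$,
$$A_i=-i\Big\{\psi\Big(\frac m2+1\Big)+\log2-2\Big\}-2(m-i)\sum_{j=m-i+1}^m\frac1j.$$

Since $2/j=\psi(j/2+1)-\psi(j/2)$ and $E\log\chi_j^2=\psi(j/2)+\log2$, telescoping gives
$$\begin{aligned}A_i-A_{i-1}&=-\psi\Big(\frac m2+1\Big)-\log2+\sum_{j=m-i+1}^m\frac2j\\&=\psi\Big(\frac{m+1}2\Big)-\psi\Big(\frac{m-i+2}2\Big)-E\log\chi^2_{m-i+1}.\end{aligned}$$
If $p\le m$, then $E\sum_i\log\lambda_i-\log\det\boldsymbol\Sigma=\sum_{i\le p}E\log\chi^2_{m-i+1}$. Adding this to (S.3) gives $R_m=\bar R_m-D_m$.

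If $p=m+1$, use $\det\mathbf W_{m+1}=(\mathbf u_p^{\rm T}\mathbf y_{m+1})^2\prod_{i\le m}\lambda_i$. It yields
$$E\Big(\log d_p+\sum_{i\le m}\log\lambda_i\Big)-\log\det\boldsymbol\Sigma=\sum_{i\le m}E\log\chi^2_{m-i+1}+\psi\Big(\frac{m+1}2\Big)-\psi\Big(\frac12\Big).$$
The last two terms are the $p$th term of $\bar R_m$, so the identity follows again.

Finally, $\lambda_{m+1,2}>\lambda_{m-1,1}$ on a nonempty open set of samples. Hence $D_m>0$.

*Part* (ii). We use a deterministic version of the limit in Takemura and Sheena (2005). Write $\mathbf G_{[i]}$ for the leading $i\times i$ block of $\mathbf G$.

**LEMMA 3.** *Fix a positive semidefinite $\mathbf G$ with $\mathbf G_{[p-1]}$ invertible. Put $\boldsymbol\beta_i=\mathbf G_{[i-1]}^{-1}(G_{1i},\ldots,G_{i-1,i})^{\rm T}$, with $\boldsymbol\beta_1$ empty. Let $\boldsymbol\Sigma=\operatorname{diag}(\tau_1,\ldots,\tau_p)$, and define $\lambda_i,\mathbf u_i,d_i$ from $\boldsymbol\Sigma^{1/2}\mathbf G\boldsymbol\Sigma^{1/2}$. If $\max_i\tau_{i+1}/\tau_i\to0$, then $d_i/\tau_i\to1+\|\boldsymbol\beta_i\|^2$.*

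PROOF. Write $\mathbf G=\mathbf L\boldsymbol\Delta\mathbf L^{\rm T}$, with $\mathbf L$ unit lower triangular and $\boldsymbol\Delta$ diagonal. Then $\boldsymbol\Sigma^{1/2}\mathbf L\boldsymbol\Sigma^{-1/2}\to\mathbf I$. Ostrowski's theorem [Horn and Johnson (2013), Theorem 4.5.9] gives $\lambda_i/\tau_i\to\Delta_{ii}$, which is positive for $i<p$.

The unit vector $\mathbf w=\boldsymbol\Sigma^{1/2}\mathbf u_i/\sqrt{d_i}$ satisfies $(\mathbf G\mathbf w)_j=\lambda_iw_j/\tau_j$. So $(\mathbf G\mathbf w)_j\to0$ for $j<i$, and $w_j=O(\tau_j/\tau_i)$ for $j>i$. Every limit point of $\mathbf w$ is therefore proportional to $(-\boldsymbol\beta_i^{\rm T},1,0,\ldots,0)^{\rm T}$. Since $\|\mathbf u_i\|=1$,
$$\frac{\tau_i}{d_i}=\sum_j\frac{\tau_i}{\tau_j}w_j^2=w_i^2+o(1)\to\frac1{1+\|\boldsymbol\beta_i\|^2}.\qquad\square$$

Under (G) we may take $\boldsymbol\Sigma$ diagonal. For $\mathbf G=\mathbf G_m$, $\|\boldsymbol\beta_i\|^2$ is a ratio $\chi^2_{i-1}/\chi^2_{m-i+2}$ of independent variables. Hence $E\sum_i\log(1+\|\boldsymbol\beta_i\|^2)=\bar R_m$. The loss is nonnegative, so Fatou's lemma and part (i) give part (ii).

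For Remark 1, note that the $i$th fitted residual has variance $1+\|\boldsymbol\beta_i\|^2$ times that of the population residual. Here $\mathbf G$ is formed by whitening with the Cholesky factor of $\boldsymbol\Sigma$. The fitted transform has determinant one, so the total correlation is $\frac12\sum_i\log(1+\|\boldsymbol\beta_i\|^2)$.

*Part* (iii). Let $\boldsymbol\Sigma=\mathbf I-(1-\varepsilon)\mathbf v\mathbf v^{\rm T}$, with $\mathbf v$ uniform on the unit sphere and $0<\varepsilon<1$. The likelihood depends on $\mathbf v$ only through $\mathbf v^{\rm T}\mathbf W_m\mathbf v$. So given the data, the direction $\widehat{\mathbf v}$ of the projection of $\mathbf v$ on the null space of $\mathbf W_m$ is uniform in that space, whose dimension is at least $2$.

For $i>m$ we have $d_i\ge1-(\mathbf u_i^{\rm T}\widehat{\mathbf v})^2$. For $i\le m$, write the data matrix as $\boldsymbol\Sigma^{1/2}\mathbf Z$. Then $\mathbf u_i$ lies in its range, so
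$$d_i\ge\lambda_{\min}\{\mathbf Z^{\rm T}(\mathbf I-\mathbf v\mathbf v^{\rm T})\mathbf Z\}/\|\mathbf Z\|^2.$$
Both lower bounds have integrable logarithms and laws free of $\varepsilon$. By (2.1), the average of $R_m$ over $\mathbf v$ is at least $\log(1/\varepsilon)-O(1)$ as $\varepsilon\to0$. □

### S.3. *Proof of Theorem 3.*

Let $\mathcal O$ be the event that $\lambda_{m+1,i+1}>\lambda_{m-1,i}$ for some $i$. Ostrowski's theorem gives
$$\lambda_{m+1,i+1}\le\tau_{i+1}\lambda_{\max}(\mathbf G_{m+1}),\qquad \lambda_{m-1,i}\ge\tau_i\lambda_{\min}(\mathbf G_{m-1}).$$
For a $p\times j$ standard Gaussian matrix with $j\ge p$, the singular values lie in $[\sqrt j-\sqrt p-t,\sqrt j+\sqrt p+t]$, each bound failing with probability at most $e^{-t^2/2}$ [Davidson and Szarek (2001)]. Hence $P(\mathcal O)\le2e^{-t^2/2}$.

Equation (S.2) at $s=-1/6$ gives $I_2(2/3)\le I_1(2/3)$. Since $\gamma(-1/6)\le C/m$, Theorem 1 gives
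$$EI_2(2/3)\le Cm^{-1}p\,E(\operatorname{tr}\mathbf G_m)^{1/6}\le Cm^{1/3}.$$
By (S.1), $I_2(0)\le\log(1/T)\mathbf 1_{\mathcal O}$. The variable $\log(1/T)$ is distributed as a sum of $p$ exponential variables with means at most $1$. So $EI_2(0)\le CmP(\mathcal O)^{1/2}$. By Hölder's inequality,
$$EI_2(1/2)\le\{EI_2(2/3)\}^{3/4}\{EI_2(0)\}^{1/4}\le Cm^{1/2}P(\mathcal O)^{1/8}.\qquad\square$$

### S.4. *Proof of Theorem 4.*

We need the exponent $s=2$, which lies outside the range of Theorem 1. Let $\mathbf Y=(\mathbf y_1,\ldots,\mathbf y_{m+1})$, and let $\mathbf K=\mathbf Y^{\rm T}\mathbf Y$ have eigenvalues $\kappa_1\ge\cdots\ge\kappa_{m+1}\ge0$. Let $\boldsymbol\Theta$ be an independent $(m+1)\times2$ standard Gaussian matrix with first column $\boldsymbol\theta$. Write $E_\theta$ for expectation given $\mathbf Y$, and put
$$\mathbf Q(x)=\boldsymbol\Theta^{\rm T}(\mathbf K-x\mathbf I)^{-1}\boldsymbol\Theta,\qquad X(x)=Q_{11}(x),\qquad V(x)=X'(x).$$

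*Step 1. Reduction to a density.* Let $\mathbf y=\mathbf Y\boldsymbol\theta/\|\boldsymbol\theta\|$. The pair $(\mathbf Y\mathbf Y^{\rm T}-\mathbf y\mathbf y^{\rm T},\mathbf y)$ is distributed as $(\mathbf W_m,\mathbf y_{m+1})$ and is independent of $\boldsymbol\theta$. With $\lambda_i,\mathbf u_i$ referring to its first member, the Schur complement formula gives
$$\frac{\|\boldsymbol\theta\|^2}{X(x)}=\|\mathbf y\|^2-x-\sum_{i\le q}\frac{\lambda_i(\mathbf u_i^{\rm T}\mathbf y)^2}{\lambda_i-x}.$$
So the positive zeros of $X$ are $\lambda_1,\ldots,\lambda_q$, and $\lambda_iV(\lambda_i)=\|\boldsymbol\theta\|^2/(\mathbf u_i^{\rm T}\mathbf y)^2$. Therefore
$$E\sum_{x>0:\,X(x)=0}\frac1{x^2V(x)^2}=\frac{3E\sum_{i\le q}d_i^2}{(m-1)(m-3)}.\tag{S.4}$$

Put $h_j=(\kappa_j-z)^{-1}$ and $\phi_z(a)=\prod_j(1-2iah_j)^{-1/2}$. For real $z=x$, this is the characteristic function of $X(x)$ given $\mathbf Y$. If $a\ge0$ and $\operatorname{Im}z\ge0$, then
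$$|\phi_z(a)|\le\{1+4a^2/(|z|+\kappa_1)^2\}^{-(m+1)/4}.\tag{S.5}$$
As $m\ge4$, this bound makes the integrals below absolutely convergent.

For $a,b>0$, the factorization $(1-2iah)(1+2ibh)=1-2i(a-b)h+4abh^2$ gives
$$E_\theta\exp\{i(a-b)X-2abV\}=\phi_x(a)\overline{\phi_x(b)}.$$
The map $(a,b)\mapsto(a-b,2ab)$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$, with Jacobian $2(a+b)$. Write $1/V=\int_0^\infty e^{-tV}dt$ and apply Fourier inversion. The measure $A\mapsto E_\theta[V(x)^{-1}\mathbf 1_{\{X(x)\in A\}}]$ then has a density $\omega_x(y)$, jointly continuous for $x$ away from the $\kappa_j$, with
$$\pi\omega_x(0)=\iint_{a,b>0}(a+b)\phi_x(a)\overline{\phi_x(b)}\,da\,db.$$

Let $g\ge0$ be continuous, with compact support in a component of $(0,\infty)\setminus\{\kappa_j\}$. There $X$ is strictly increasing, so a change of variables gives
$$E_\theta\sum_{x:\,X(x)=y}g(x)V(x)^{-2}=\int g(x)\omega_x(y)\,dx$$
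for almost every $y$. Both sides are continuous in $y$, the left because $V^{-2}$ is dominated by a multiple of $\|\boldsymbol\theta\|^{-4}$. So equality holds at $y=0$. By monotone convergence, (S.4) equals $E\int_0^\infty\omega_x(0)x^{-2}dx$.

*Step 2. A positivity inequality.* Define
$$J(z)=i\iint_{a>b>0}(a-b)\phi_z(a)\phi_z(b)\,da\,db.$$
By (S.5), $J$ is analytic in the upper half-plane, continuous on its closure, and $O(|z|^3)$ at infinity.

If a symmetric $2\times2$ matrix $\mathbf B$ has eigenvalues $a>b$, then $E_\theta e^{i\operatorname{tr}\mathbf B\mathbf Q(x)}=\phi_x(a)\phi_x(b)$. In these coordinates, Lebesgue measure is $\pi(a-b)\,da\,db$. By Fourier inversion, $\iint_{a>b}(a-b)\phi_x(a)\phi_x(b)\,da\,db$ is a positive multiple of the density of $\mathbf Q(x)$ at $\mathbf 0$. It is therefore nonnegative. Splitting the region according to the signs of $a$ and $b$ gives
$$\pi\omega_x(0)+2\operatorname{Im}J(x)\ge0.\tag{S.6}$$

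*Step 3. A sum rule.* For $x<0$ all $h_j$ are positive, and we can rotate $(a,b)$ to $(ia,ib)$. The matrix gamma integral gives
$$J(x)=\frac1\pi\int_{\mathbf B\succ0}E_\theta e^{-\operatorname{tr}\mathbf B\mathbf Q(x)}d\mathbf B=\tfrac12E_\theta\det\mathbf Q(x)^{-3/2}.\tag{S.7}$$
This is real and decreasing in $x$. Rotating the other way shows that $J$ is also real for $x>\kappa_1$. By reflection and Cauchy's formula,
$$J(z)=P(z)+\frac1\pi\int_0^{\kappa_1}\frac{\operatorname{Im}J(x)}{x-z}\,dx,$$
where $P$ is the polynomial part of $J$ at infinity. Differentiating at $z=-\varepsilon$ and using (S.6),
$$\int_0^\infty\frac{\omega_x(0)}{(x+\varepsilon)^2}\,dx\ge2P'(-\varepsilon)-2J'(-\varepsilon)\ge2P'(-\varepsilon).$$
Letting $\varepsilon\to0$, we find that (S.4) is at least $2EP'(0)$.

By Jacobi's identity for complementary minors, $\det\mathbf Q(x)=\det(\boldsymbol\Theta^{\rm T}\boldsymbol\Theta)\,r(x)/x^2$. Here $r$ is formed from $\mathbf Y\mathbf Y^{\rm T}$ and $\mathbf Y(\mathbf I-\boldsymbol\Pi)\mathbf Y^{\rm T}$, where $\boldsymbol\Pi$ projects on the span of $\boldsymbol\Theta$. This pair is distributed as $(\mathbf W_{m+1},\mathbf W_{m-1})$ and is independent of $\boldsymbol\Theta^{\rm T}\boldsymbol\Theta$. Also,
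$$E\det(\boldsymbol\Theta^{\rm T}\boldsymbol\Theta)^{-3/2}=\{(m-1)(m-2)(m-3)\}^{-1}.$$
By (S.1), $\log r(z)=\xi_0/z+\xi_1/z^2+\cdots$, where
$$\xi_0=\operatorname{tr}(\mathbf W_{m+1}-\mathbf W_{m-1}),\qquad \xi_1=\tfrac12\operatorname{tr}(\mathbf W_{m+1}^2-\mathbf W_{m-1}^2).$$
Expanding (S.7) as $x\to-\infty$ gives
$$2EP'(0)=\frac{E(\frac32\xi_1-\frac98\xi_0^2)}{(m-1)(m-2)(m-3)}.$$

Put $t_j=\operatorname{tr}\boldsymbol\Sigma^j$. Then $E\xi_0^2=4t_1^2+4t_2$ and $E\xi_1=t_1^2+(2m+1)t_2$. Comparison with (S.4) yields
$$E\sum_{i\le q}d_i^2\ge\frac{(m-1)t_2-t_1^2}{m-2},$$
which implies the stated bound.

*Step 4. Sharpness.* For $\boldsymbol\Sigma=\operatorname{diag}(1,\varepsilon,\ldots,\varepsilon)$, the loss is at least
$$2\sum_{j\ge2}(\mathbf u_j^{\rm T}\boldsymbol\Sigma\mathbf u_1)^2=2(1-\varepsilon)^2u_{11}^2(1-u_{11}^2),$$
where $u_{11}$ is the first entry of $\mathbf u_1$. For fixed $\mathbf G=\mathbf G_m$, first-order perturbation gives $(1-u_{11}^2)/\varepsilon\to\sum_{j\ge2}G_{1j}^2/G_{11}^2$. The limit has mean $(p-1)/(m-2)$. Since $t_1^2-t_2\sim2(p-1)\varepsilon$, Fatou's lemma completes the proof. □

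### S.5. *Proof of Theorem 7.*

We treat $\boldsymbol\Sigma_m^*$ for any $m$ with $p/m\to c$, which includes $m=n$. The matrix $\mathbf G_m$ is a compression of $\sum_{l\le m}\mathbf z_l\mathbf z_l^{\rm T}$ to codimension $r_0$.

By Bai and Yin (1993), the extreme eigenvalues of the lower $p\times p$ block of this sum, divided by $m$, tend to $(1\pm\sqrt c)^2$. By a variance bound for quadratic forms, the upper block and the Schur complement of the lower block, divided by $m$, tend in probability to $\mathbf I$ and $(1-c)\mathbf I$. The same holds with $m-1$ observations. So $\|\mathbf G_m\|=O_P(m)$, and for some $\delta>0$ the event $\mathcal G=\{\mathbf G_{m-1}\succeq\delta m\mathbf I\}$ has probability tending to one. Interlacing and the law of Marčenko and Pastur (1967) then give
$$p^{-1}\log\det(\mathbf G_m/m)\to-\ell(c)\quad\text{in probability}.\tag{S.8}$$

*Step 1. Partial sums.* Put $N=m+1$ and $S_j=\sum_{i\le j}d_i/\lambda_i$. We claim that
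$$\max_{j\le p}E\Big[\Big(S_j-\frac j{N-j}\Big)_+\mathbf 1_{\mathcal G}\Big]\to0.\tag{S.9}$$
The product of the $j$ largest eigenvalues of a positive semidefinite $\mathbf W$ is $\pi_j(\mathbf W)=\max_{\mathbf U}\det(\mathbf U^{\rm T}\mathbf W\mathbf U)$, over $p\times j$ matrices with orthonormal columns. Define
$$\rho_l=\pi_j(\mathbf W_N-\mathbf y_l\mathbf y_l^{\rm T})/\pi_j(\mathbf W_N)\in[0,1],$$
with $0/0=1$. Take for $\mathbf U$ first the leading eigenvectors of $\mathbf W_N$, and then those of $\mathbf W_m$. The determinant lemma gives
$$\sum_{l\le N}\rho_l\ge N-j,\qquad \frac1{\rho_N}\ge1+\sum_{i\le j}\frac{(\mathbf u_i^{\rm T}\mathbf y_N)^2}{\lambda_i}\quad\text{on }\mathcal G.\tag{S.10}$$
The last sum is a quadratic form in $\mathbf z_N$, whose matrix has trace $S_j$ and norm at most $1/(\delta m)$. Its conditional variance is $O(1/m)$.

Next we show that the $\rho_l$ are close to each other. On $\mathcal G$, put
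$$g(\mathbf z)=\{\pi_j(\mathbf W_{m-1}+\boldsymbol\Gamma\mathbf z\mathbf z^{\rm T}\boldsymbol\Gamma^{\rm T})/\pi_j(\mathbf W_{m-1})\}^{1/2}.$$
This is a maximum of functions $\{\alpha(1+\mathbf z^{\rm T}\mathbf B\mathbf z)\}^{1/2}$, with $0<\alpha\le1$ and $\mathbf 0\preceq\mathbf B\preceq\boldsymbol\Gamma^{\rm T}\mathbf W_{m-1}^{-1}\boldsymbol\Gamma$. So $g$ is convex and $(\delta m)^{-1/2}$-Lipschitz.

Let $\mathbf z'$ be an independent copy of $\mathbf z$. Apply the one-sided Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1], and bound each decrease of $g$ by a subgradient. Conditionally on $\mathbf W_{m-1}$,
$$\operatorname{var}g(\mathbf z)\le(\delta m)^{-1}E\max_a(z_a-z_a')^2=O(m^{-1/2}).$$
Also, $|\rho_N-\rho_m|\le2|g(\mathbf z_m)-g(\mathbf z_N)|$ on $\mathcal G$. By exchangeability, $E|\rho_N-\rho_l|\to0$ uniformly in $j$ and $l$.

The first part of (S.10) now gives $E(1-j/N-\rho_N)_+\to0$. The second part then gives
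$$E\big[\{1-j/N-(1+S_j)^{-1}\}_+\mathbf 1_{\mathcal G}\big]\to0,$$
uniformly in $j$. Since $S_j\le p/(\delta m)$ on $\mathcal G$, and $j/N$ is bounded away from $1$, (S.9) follows.

*Step 2. The upper bounds.* Put $w_i=(N-i)(N-i+1)/N$ for $i\le p$, and $w_{p+1}=0$. The $1/w_i$ are the increments of $i/(N-i)$. Using $\log x\le w_ix-1-\log w_i$ and summing by parts, on $\mathcal G$ we have
$$L(\boldsymbol\Sigma_m^*)\le\sum_{j\le p}(w_j-w_{j+1})\Big(S_j-\frac j{N-j}\Big)-\sum_{i\le p}\log w_i+\log\det\mathbf G_m.$$
The weights $w_j-w_{j+1}$ are positive and sum to $m$, so (S.9) bounds the first sum above by $o_P(p)$. Also $p^{-1}\sum_i\log(w_i/m)\to-2\ell(c)$. With (S.8), we obtain $L(\boldsymbol\Sigma_m^*)/p\le\ell(c)+o_P(1)$.

Given the first $m$ observations, $\widehat d_i/d_i$ is an average of $k$ independent nonnegative variables with mean $1$ and second moment at most a constant $C$. By Maurer (2003), $P(\widehat d_i/d_i<1/2)\le e^{-k/(8C)}$. So all these ratios are at least $1/2$ with probability tending to one. For $x\ge1/2$, we have $1/x-1+\log x\le2(x-1)^2$. Hence the sum in (2.2) is $O_P(p/k)$, which proves the bound for NERCOME.

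*Step 3. Sharpness.* Take $\boldsymbol\Gamma=(\mathbf 0,\boldsymbol\Sigma^{1/2})$ with $\boldsymbol\Sigma=\operatorname{diag}(\varepsilon_n,\varepsilon_n^2,\ldots,\varepsilon_n^p)$. By Lemma 3, we can choose $\varepsilon_n$ so small that $L(\boldsymbol\Sigma_m^*)$ is within $1$ of $\sum_i\log(1+\|\boldsymbol\beta_i\|^2)$ with probability tending to one. We choose it so that the same holds for the full sample.

Given the preceding rows of the whitened data matrix, $\|\boldsymbol\beta_i\|^2$ is a quadratic form in the $i$th row. Its matrix has the same nonzero eigenvalues as $\mathbf G_{[i-1]}^{-1}$, where $\mathbf G=\mathbf G_m$. If $i/m\to s\in(0,c]$, the Marčenko–Pastur and Bai–Yin theorems give $\|\boldsymbol\beta_i\|^2\to s/(1-s)$ in probability. By bounded convergence,
$$\frac1p\sum_iE\{-\log(1-i/m)-\log(1+\|\boldsymbol\beta_i\|^2)\}_+\to0.$$
Thus $L(\boldsymbol\Sigma_m^*)/p\ge\ell(c)-o_P(1)$, and likewise for $\boldsymbol\Sigma_n^*$. The sum in (2.2) is nonnegative, so the lower bound also holds for NERCOME. □

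## REFERENCES

ABADIR, K. M., DISTASO, W. and ŽIKEŠ, F. (2014). Design-free estimation of variance matrices. *J. Econometrics* **181** 165–180.

ANDERSON, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, Hoboken, NJ.

BAI, Z. D. and YIN, Y. Q. (1993). Limit of the smallest eigenvalue of a large-dimensional sample covariance matrix. *Ann. Probab.* **21** 1275–1294.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press, Oxford.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I** 317–366. North-Holland, Amsterdam.

DING, X., LI, Y. and YANG, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

FYODOROV, Y. V. and NOCK, A. (2015). On random matrix averages involving half-integer powers of GOE characteristic polynomials. *J. Stat. Phys.* **159** 731–751.

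HORN, R. A. and JOHNSON, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, Cambridge.

KRISHNAMOORTHY, K. and GUPTA, A. K. (1989). Improved minimax estimation of a normal precision matrix. *Canad. J. Statist.* **17** 91–102.

LAM, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* **44** 928–953.

LAMRANI, L., BONGIORNO, C. and POTTERS, M. (2025). Optimal data splitting for holdout cross-validation in large covariance matrix estimation. Preprint.

LAMRANI, L., COLLINS, B. and BOUCHAUD, J.-P. (2025). Holdout cross-validation for large non-Gaussian covariance matrix estimation using Weingarten calculus. arXiv:2509.13923.

LEDOIT, O. and PÉCHÉ, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151** 233–264.

LEDOIT, O. and WOLF, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.* **40** 1024–1060.

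LI, W., LI, Z. and WANG, Q. (2026). On eigenvector statistics of large-dimensional sample covariance matrices with applications. arXiv:2610.12928.

LIN, Z. and PAN, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

MARČENKO, V. and PASTUR, L. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

MARY, D. and SLOCK, D. T. M. (2006). A theoretical high-rate analysis of causal versus unitary online transform coding. *IEEE Trans. Signal Process.* **54** 1472–1482.

MAURER, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4** Article 15.

RECHER, C., KIEBURG, M. and GUHR, T. (2010). On the eigenvalue density of real and complex Wishart correlation matrices. arXiv:1006.0812.

SIMON, B. and WOLFF, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* **39** 75–90.

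STEIN, C. (1986). Lectures on the theory of estimation of many parameters. *J. Sov. Math.* **34** 1373–1403.

TAKEMURA, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.* **8** 367–376.

TAKEMURA, A. and SHEENA, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.* **94** 271–299.
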